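# PAC-Bayes and the Gain of Voting in Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PAC-Bayesian domain adaptation bound of Germain, Habrard, Laviolette and Morvant controls the target risk by the voters' disagreement on the target and their joint error on the source. We ask how much smaller this bound can be for a posterior over linear classifiers than for the best single linear classifier, and we determine this gain up to universal constants. Firstly, the gain of Gaussian posteriors, on which the algorithm DALC is built, is exactly 2. Secondly, the gain of arbitrary posteriors in dimension $d$ is of order $d^2$, and that of mixtures of $K$ Gaussians is of order $\min(K,d^2)$. Thirdly, for posteriors within Kullback-Leibler divergence $\kappa$ of the Gaussian prior, the largest gain over all dimensions is of order $(\kappa/\ln\kappa)^2$. This last result relies on a new centerpoint theorem, of optimal order, in which $\kappa/\ln\kappa$ replaces the dimension.

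## 1. Introduction

When we face an unfamiliar problem, we often consult several people. Each of them makes mistakes, but we hope that they rarely make the same one, so that we can trust them when they agree. Before convening such a committee, it is natural to ask how much it can add to the advice of its best member.

The same question arises in *domain adaptation*, where a classifier is learned from a labeled source domain and used on a different target domain. Germain et al. [1, 2] bound the target risk of a posterior distribution over voters by two main terms. One is the voters' disagreement on the target. The other is the probability that two voters err together on the source, multiplied by a density ratio. For a single voter, this reduces to the usual importance weighting bound. The benefit of having a posterior is therefore the ratio between these two guarantees. We call it the *gain*, and we compute it for linear classifiers.

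### 1.1. Approaches to Compare a Vote with Its Voters

The joint error was introduced by Lacasse et al. [3], and it underlies the second-order bounds of Masegosa et al. [4]. These works bound the risk of the majority vote, which need not belong to the class of voters.

A second approach replaces the posterior by one of its voters. The mean of a Gaussian posterior has at most twice the Gibbs risk [5], and a constant factor also suffices for log-concave posteriors [6]. Leblanc and Germain [7] refine such conversions for several parametric families.

For arbitrary posteriors, the available tools come from convex geometry. The centerpoint theorem [8], used for proper learning by Bousquet et al. [9], shows that some linear classifier has risk $O(d^2)$ times the joint error. So do the Radon points of Clarkson et al. [10], which Kamp et al. [11] use to aggregate models. However, the extremal example for the centerpoint theorem, the simplex, only gives a ratio of $d+1$. To our knowledge, the gap between $d$ and $d^2$ has not been studied. Moreover, these tools say nothing in very high dimension, where PAC-Bayesian bounds are most often used.

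### 1.2. A Second-Order Standpoint

A bound that is linear in the posterior has no gain, since an average of risks is never below their infimum. The joint error is quadratic, and its gain depends strongly on the family of posteriors. With $d_\kappa=(\kappa+2)/\ln(\kappa+2)$, our results are as follows.

| Posteriors over linear classifiers in $\mathbb R^d$ | Gain |
|---|---|
| Gaussians, with any mean and covariance | exactly $2$ |
| Mixtures of $K$ Gaussians | $\Theta(\min(K,d^2))$ |
| KL-divergence at most $\kappa$ from $\mathcal N(\mathbf 0,\mathbf I)$ | $\Theta(\min(d,d_\kappa)^2)$ |
| All posteriors | $\Theta(d^2)$ |

Thus, in the worst case, the Gaussian specialization used by DALC gives up a factor of order $d^2$ in the bound from which it is derived.

### 1.3. Paper Structure and Novelties

The table rests on two main contributions.

- Theorem 4 is a centerpoint theorem in which the depth is $\Omega(1/d_\kappa)$, whatever the dimension and the shape of the posterior.
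- Theorem 5 constructs a domain on which every linear classifier has risk $\Omega(d^2)$ times the joint error of a posterior. The KL-divergence of this posterior is $O(d\ln d)$, so the construction also shows that Theorem 4 is optimal.

Section 2 recalls earlier results and defines the gain. Section 3 proves the upper bounds, and Section 4 the lower bound. Section 5 combines them and discusses their consequences. We conclude in Section 6.

## 2. Related Works

### 2.1. Notations and Setting

A *domain* $\mathcal D$ is a distribution over $\mathbb R^d\times\{-1,+1\}$. The linear classifier $h_{\mathbf w}$ errs on $(\mathbf x,y)$ when $y\,\mathbf w\cdot\mathbf x\le0$. We write $\mathrm R_{\mathcal D}(h_{\mathbf w})$ for its risk, and
$$\mathrm R^*_{\mathcal D}=\inf_{\mathbf w}\mathrm R_{\mathcal D}(h_{\mathbf w}).$$

The prior is $\pi_{\mathbf 0}=\mathcal N(\mathbf 0,\mathbf I)$. A *posterior* $\rho$ is a distribution on $\mathbb R^d$ that has a density, as it must if $\mathrm{KL}(\rho\|\pi_{\mathbf 0})$ is finite. The proportion of voters that err on an example is
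$$W_\rho(\mathbf x,y)=\rho\{\mathbf w: y\,\mathbf w\cdot\mathbf x\le0\}.$$
The *Gibbs risk*, the *expected joint error* and the *expected disagreement* are
$$\mathrm R_{\mathcal D}(G_\rho)=\mathbf E_{\mathcal D}\,W_\rho,\qquad \mathrm e_{\mathcal D}(\rho)=\mathbf E_{\mathcal D}\,W_\rho^2,\qquad \mathrm d_{\mathcal D}(\rho)=2\,\mathbf E_{\mathcal D}\,W_\rho(1-W_\rho).$$
The last quantity does not depend on the labels. All constants hidden in $O$, $\Omega$ and $\Theta$ are universal.

### 2.2. A Domain Adaptation Bound and Its Gain

Let $\mathcal S$ and $\mathcal T$ be the source and target domains. Let $\beta=\beta_\infty(\mathcal T\|\mathcal S)$ be the smallest constant such that $\mathcal T\le\beta\,\mathcal S$. We assume throughout that it is finite.

**Theorem 1** (Germain et al. [1, Theorem 5], case $q=\infty$). *For every posterior $\rho$,*
$$\mathrm R_{\mathcal T}(G_\rho)\ \le\ U_{\mathcal S,\mathcal T}(\rho):=\tfrac12\,\mathrm d_{\mathcal T}(\rho)+\beta\,\mathrm e_{\mathcal S}(\rho).$$

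A single voter has no disagreement, and its joint error is its risk. Hence the best guarantee offered by single voters is $\beta\,\mathrm R^*_{\mathcal S}$.

**Definition 1.** The *gain* $\Gamma(\mathcal F)$ of a family $\mathcal F$ of posteriors is the smallest constant such that
$$\beta\,\mathrm R^*_{\mathcal S}\ \le\ \Gamma(\mathcal F)\;U_{\mathcal S,\mathcal T}(\rho)\qquad\text{for all }\mathcal S,\ \mathcal T\text{ and }\rho\in\mathcal F.$$

To prove $\Gamma(\mathcal F)\le\gamma$, it suffices to show that $\mathrm R^*_{\mathcal S}\le\gamma\,\mathrm e_{\mathcal S}(\rho)$ for all $\mathcal S$ and all $\rho\in\mathcal F$.

### 2.3. The Usual Centerpoint Theorem

For $0<\tau<1$, a vector $\mathbf w^*$ is *$\tau$-deep* for $\rho$ if $h_{\mathbf w^*}$ is correct on every example with $W_\rho\le\tau$. By Markov's inequality, such a vector satisfies
$$\mathrm R_{\mathcal D}(h_{\mathbf w^*})\le\tau^{-2}\,\mathrm e_{\mathcal D}(\rho)\qquad\text{for every domain }\mathcal D. \tag{1}$$

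The next two statements are classical. We include their short proofs because Lemma 1 is needed later.

**Lemma 1.** *If $\rho$ has no $\tau$-deep vector, then there are nonzero vectors $\mathbf u_1,\dots,\mathbf u_r$, with $2\le r\le d+1$, such that $\sum_i\mathbf u_i=\mathbf 0$ and $\rho\{\mathbf w\cdot\mathbf u_i\le0\}\le\tau$ for every $i$.*

*Proof.* Since $\rho$ has a density, $\mathbf u\mapsto\rho\{\mathbf w\cdot\mathbf u\le0\}$ is continuous on the unit sphere. The unit vectors at which it is at most $\tau$ therefore have a compact convex hull. If this hull did not contain the origin, strict separation would give a $\tau$-deep vector. So it contains the origin, and Carathéodory's theorem gives the vectors $\mathbf u_i$ after rescaling. ∎

**Theorem 2** (Centerpoint theorem [8]). *Every posterior has a $\frac1{d+2}$-deep vector. Hence $\mathrm R^*_{\mathcal S}\le(d+2)^2\,\mathrm e_{\mathcal S}(\rho)$.*

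*Proof.* In the situation of Lemma 1, every $\mathbf w$ has $\mathbf w\cdot\mathbf u_i\le0$ for some $i$. This forces $(d+1)\tau\ge1$. ∎

For comparison, let $\mathcal S$ be uniform on the vertices of a simplex centered at the origin, all labeled $+1$. This is a *hollow star* in the sense of [9]: every linear classifier errs on some vertex, and any vertex can be the only error. Spreading that error evenly gives $\mathrm R^*_{\mathcal S}=\frac1{d+1}$ and $\mathrm e_{\mathcal S}(\rho)=\frac1{(d+1)^2}$.

## 3. Two Dimension-Free Upper Bounds

### 3.1. Gaussian Posteriors

For a Gaussian posterior, squaring the error probability achieves little more than doubling the mean.

**Theorem 3.** *Let $\rho=\mathcal N(\mathbf w,\Sigma)$ and $\rho'=\mathcal N(2\mathbf w,\Sigma)$. For every domain $\mathcal S$,*
$$\mathrm R^*_{\mathcal S}\ \le\ \mathrm R_{\mathcal S}(G_{\rho'})\ \le\ 2\,\mathrm e_{\mathcal S}(\rho).$$
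*If $\rho$ is a mixture of $K$ Gaussians, then $\mathrm R^*_{\mathcal S}\le2K\,\mathrm e_{\mathcal S}(\rho)$.*

*Proof.* Let $\Phi$ be the standard normal distribution function. For $\mathbf x\neq\mathbf 0$, put $t=-y\,\mathbf w\cdot\mathbf x/\sqrt{\mathbf x^\top\Sigma\mathbf x}$. Then $W_\rho=\Phi(t)$ and $W_{\rho'}=\Phi(2t)$. Since $\Phi$ is log-concave, $\Phi(0)\Phi(2t)\le\Phi(t)^2$. This gives $W_{\rho'}\le2W_\rho^2$, which also holds at $\mathbf x=\mathbf 0$.

For a mixture $\rho=\sum_kp_k\rho_k$, dropping the cross terms gives
$$\mathrm e_{\mathcal S}(\rho)\ \ge\ \sum_kp_k^2\,\mathrm e_{\mathcal S}(\rho_k)\ \ge\ \frac{\mathrm R^*_{\mathcal S}}{2K}.\qquad∎$$

### 3.2. A PAC-Bayesian Centerpoint Theorem

We now drop every assumption on the shape of the posterior, and keep only the complexity term of the PAC-Bayesian bounds. Recall that $d_\kappa=(\kappa+2)/\ln(\kappa+2)$. Let $c_0=144^{-4}$; we make no attempt to optimize this constant.

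**Theorem 4.** *In any dimension, every posterior with $\mathrm{KL}(\rho\|\pi_{\mathbf 0})\le\kappa$ has a $(c_0/d_\kappa)$-deep vector. Hence, for every domain $\mathcal S$,*
$$\mathrm R^*_{\mathcal S}\le(d_\kappa/c_0)^2\,\mathrm e_{\mathcal S}(\rho).$$

The idea is as follows. A posterior with no $\tau$-deep vector has about $1/\tau$ independent directions in which its typical size is about $\sqrt\tau$ times its root mean square. Each such direction costs about $\ln(1/\tau)$ in KL-divergence. The change of density and the comparison of trace with rank used below are classical devices in the study of subspaces of $L_p$ (see, *e.g.*, [12]).

*Proof.* Let $\tau=c_0/d_\kappa$, and suppose that there is no $\tau$-deep vector. Take the vectors $\mathbf u_i$ of Lemma 1, and let $F_i(\mathbf w)=\mathbf w\cdot\mathbf u_i$. Expectations are under $\rho$. Norms and inner products of functions are those of $L_2(\rho)$, which contains the $F_i$ by Lemma 4 of Appendix A.

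**(i) Normalization.** Multiply all the $\mathbf u_i$ by a common positive factor so that $1$ is a median of $\sum_i|F_i|$. Define
$$\psi=\frac1{\max(1,\sum_i|F_i|)},\qquad Z_i=\psi F_i,\qquad\lambda_i=\mathbf E|Z_i|>0.$$
Then $\sum_iZ_i=0$, $\sum_i|Z_i|\le1$ and $\sum_i\lambda_i\le1$. Each of the events $\{\psi=1\}$ and $\{\sum_i|Z_i|=1\}$ has probability at least $1/2$.

By Markov's inequality, the event
$$G=\Big\{\sum_i\lambda_i\mathbf 1[F_i\le0]\le4\tau\Big\}$$
has probability at least $3/4$. Let $I_i$ be the indicator of $G\cap\{F_i\le0\}$, so that $\mathbf E I_i\le\tau$ and $\sum_i\lambda_iI_i\le4\tau$. Since the $Z_i$ sum to zero,
$$-\sum_i\langle Z_i,I_i\rangle=\tfrac12\,\mathbf E\Big[\mathbf 1_G\sum_i|Z_i|\Big]\ \ge\ \tfrac18. \tag{2}$$

**(ii) An operator of small norm.** Define $A\xi=\sum_i\langle I_i,\xi\rangle Z_i$. By the Cauchy-Schwarz inequality, applied first to each expectation and then to the sum,
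$$
\begin{aligned}
|\langle\xi,A\xi\rangle|
&\le\sum_i\sqrt{\lambda_i\,\mathbf E[|Z_i|\xi^2]}\ \sqrt{\tau\,\mathbf E[I_i\xi^2]}\\
&\le\sqrt\tau\,\Big(\mathbf E\Big[\xi^2\sum_i|Z_i|\Big]\Big)^{1/2}\Big(\mathbf E\Big[\xi^2\sum_i\lambda_iI_i\Big]\Big)^{1/2}
\ \le\ 2\tau\|\xi\|^2.
\end{aligned}\tag{3}
$$

**(iii) Many independent directions.** Let $\Delta=1/(16\sqrt\tau)$. As long as it is possible, select a function $F_i/\lambda_i$ whose distance to the span of those already selected exceeds $\Delta$. Let $i_1,\dots,i_k$ be the selected indices.

At the end, each $F_i$ is within $\Delta\lambda_i$ of the span of $F_{i_1},\dots,F_{i_k}$. As $0\le\psi\le1$, each $Z_i$ is within $\Delta\lambda_i$ of $V=\operatorname{span}(Z_{i_1},\dots,Z_{i_k})$. Let $\Pi$ be the orthogonal projection onto $V$, and $(\xi_s)$ an orthonormal basis of $V$. Then
$$\sum_i\langle Z_i,I_i\rangle=\sum_s\langle\xi_s,A\xi_s\rangle+\sum_i\langle Z_i-\Pi Z_i,I_i\rangle.$$
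By (3), the first sum is at most $2\tau k$ in absolute value. The second is at most $\sum_i\Delta\lambda_i\sqrt\tau\le1/16$ in absolute value. With (2), we obtain
$$k\ge\frac1{32\tau}. \tag{4}$$

**(iv) Their cost in KL-divergence.** Consider the event
$$E=\Big\{\sum_{s=1}^k|F_{i_s}|/\lambda_{i_s}\le4k\Big\}.$$
The same inequality with $Z$ in place of $F$ has probability at least $3/4$, by Markov's inequality. The two coincide when $\psi=1$. Thus $\rho(E)\ge1/4$.

Let $\pi'=\mathcal N(\mathbf 0,\mathbf E\,\mathbf w\mathbf w^\top)$. Under $\pi'$, the vector $(F_{i_s}/\lambda_{i_s})_{s\le k}$ is Gaussian, and its covariance is the Gram matrix of these functions in $L_2(\rho)$. By the selection rule, this matrix has determinant at least $\Delta^{2k}$. The $\ell_1$-ball of radius $4k$ in $\mathbb R^k$ has volume $(8k)^k/k!\le(8e)^k$. Therefore
$$\pi'(E)\le\Big(\frac{8e}{\sqrt{2\pi}\,\Delta}\Big)^k\le(144\sqrt\tau)^k\le\tau^{k/4},$$
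where the last step uses $\tau\le c_0$.

Note that $1/\tau\ge d_\kappa\ge\sqrt{\kappa+2}$. Lemmas 4 and 5 of Appendix A, together with (4), now give
$$\kappa+\ln2\ \ge\ \rho(E)\ln\frac1{\pi'(E)}\ \ge\ \frac{\ln(1/\tau)}{512\,\tau}\ \ge\ \frac{\kappa+2}{1024\,c_0}.$$
This is a contradiction. The second claim follows from (1). ∎

### 3.3. Using a Kernel Function

The risk bound of Theorem 4 extends to any measurable feature map $\phi$ with values in $\ell_2\setminus\{\mathbf 0\}$. The prior is then the law of an infinite sequence of independent standard normal variables, and $\mathbf w\cdot\phi(\mathbf x)$ is the limit of its partial sums.

Suppose that $\mathrm{KL}(\rho\|\pi_{\mathbf 0})\le\kappa$. For each $\mathbf x$, this limit exists and is nonzero $\pi_{\mathbf 0}$-almost surely, hence $\rho$-almost surely. The marginals $\rho^{(k)}$ on the first $k$ coordinates thus satisfy $W_{\rho^{(k)}}\to W_\rho$ pointwise, and their KL-divergences are at most $\kappa$. Theorem 4 and dominated convergence give
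$$\inf_{\mathbf w\in\ell_2}\mathrm R_{\mathcal S}(h_{\mathbf w})\le(d_\kappa/c_0)^2\,\mathrm e_{\mathcal S}(\rho).$$

## 4. A Matching Lower Bound

Equation (1) may look wasteful, because it charges the deep classifier for every example with $W_\rho>\tau$. We now show that no other choice of linear classifier does better in general.

**Theorem 5.** *There is a universal constant $C_0$ such that the following holds. Let $n\ge2$ be a power of two, and $d\ge C_0n$. There are a finitely supported source $\mathcal S$ in dimension $d$ and two posteriors $\rho_1,\rho_2$, with $\mathrm{KL}(\rho_\sigma\|\pi_{\mathbf 0})\le C_0\,n\ln n$ for $\sigma=1,2$, such that:*

*(a) $\mathrm R^*_{\mathcal S}\ge\frac{n^2}4\,\mathrm e_{\mathcal S}(\rho_\sigma)>0$ for $\sigma=1,2$.*

*(b) There are two targets $\mathcal T_1,\mathcal T_2$, with $\beta\le2$ and $\mathrm d_{\mathcal T_\sigma}(\rho_\sigma)=0$, such that every $\mathbf w$ satisfies, for at least one $\sigma$,*
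$$\mathrm R_{\mathcal T_\sigma}(h_{\mathbf w})\ \ge\ \tfrac{n^2}8\,U_{\mathcal S,\mathcal T_\sigma}(\rho_\sigma).$$

*(c) For every $\mathbf w$, there is a target $\mathcal T$ with $\mathrm R_{\mathcal T}(h_{\mathbf w})=1$ and $\min_\sigma U_{\mathcal S,\mathcal T}(\rho_\sigma)\le8/n^2$.*

*All these domains share the same deterministic labeling function.*

The voters will be the leaves of a forest. Each node receives examples on which only the leaves below it err. Deep nodes can receive heavy examples at little cost, because two random leaves seldom lie below the same deep node.

Additional examples force any good classifier to be nearly a convex combination of leaves. If this combination is concentrated on few nodes of a level, then it errs on most of their examples. To keep its risk low, it must be concentrated on fewer and fewer nodes as the level increases, until none is left.

### 4.1. Construction of the Source Domain

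To fit the examples in $O(n)$ dimensions, we let nodes share coordinates. The next lemma ensures that a node of a small set is usually the only one of that set in its cell. It is a standard hashing argument, proved in Appendix B. The idea of recognizing an item in a cell where it is alone is borrowed from sparse recovery sketches, such as invertible Bloom lookup tables [13].

**Lemma 2.** *Let $g,r,L$ be positive integers with $r\le L$, and let $V$ be a set of size $gL$. There are $k=\lceil9r\ln(eL)\rceil$ partitions of $V$, each into at most $61r^2g$ cells of size at most $L$, with the following property. For every $B\subseteq V$ with $|B|\le rg$, at most $kg/4$ pairs $(v,t)\in B\times\{1,\dots,k\}$ are such that the cell of $v$ in partition $t$ contains another element of $B$.*

**The forest.** Write $n=2^a$. Define $0=a_0<a_1<\dots<a_J=a$ backwards by $a_{j-1}=\lfloor17a_j/18\rfloor$. Then
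$$a_j-a_{j-1}\le1+a_j/18,\qquad\sum_ja_j\le18a. \tag{5}$$
The forest has $n$ roots at level $0$, and each node of level $j-1$ has $4^{a_j-a_{j-1}}$ children. Its level $V_j$ thus has $N_j=n4^{a_j}$ nodes. The leaves form $V_J$, and we count a leaf as lying below itself. Put
$$g_j=n2^{-a_j},\qquad L_j=8^{a_j},\qquad r_j=8^{a_j-a_{j-1}}.$$
Then $N_j=g_jL_j$, $g_0=n$, $g_J=1$ and $r_j\le L_j\le n^3$. Moreover, any $g_{j-1}$ nodes of level $j-1$ have $r_jg_j$ children in total.

**The coordinates.** For each $j\ge1$, apply Lemma 2 to $V_j$ with parameters $g_j,r_j,L_j$, which gives $k_j$ partitions. Give three coordinates $z_{c,0},z_{c,1},z_{c,2}$ to each cell $c$ of each partition, and number the members of the cell from $1$ to $|c|$.

By (5), we have $r_j^3g_j\le512\,n\,2^{-a_j/2}$. Also $k_j=O(r_ja_j)$, and the $a_j$ are distinct integers. The number $D$ of coordinates therefore satisfies
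$$D\le\sum_{j\ge1}183\,k_jr_j^2g_j=O\Big(n\sum_{j\ge1}a_j2^{-a_j/2}\Big)=O(n).$$

For a leaf $\ell$, define $\mathbf z^\ell\in\mathbb R^D$ as follows. Its coordinates in cell $c$ are $(1,i,i^2)$ if $\ell$ lies below member number $i$ of $c$. They are $(0,0,0)$ if $\ell$ lies below no member of $c$.

**The examples.** Let $\theta=n^{-235}/4$ and $\varepsilon=\theta/(8n^6)$. If $v$ is member number $i$ of cell $c$, define
$$f_{c,v}(\mathbf z)=\theta+2\,(z_{c,2}-2i\,z_{c,1}+i^2z_{c,0})-z_{c,0}.$$
Then
$$f_{c,v}(\mathbf z^\ell)=\begin{cases}\theta-1&\text{if $\ell$ lies below $v$,}\\ \theta+2(i-i')^2-1&\text{if $\ell$ lies below member number $i'\ne i$ of $c$,}\\ \theta&\text{otherwise.}\end{cases} \tag{6}$$
The absolute values of the three coefficients of $f_{c,v}$ sum to at most $7n^6$. Hence, moving each coordinate by at most $\varepsilon$ changes $f_{c,v}$ by less than $\theta$.

Consider the polytope
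$$P=\operatorname{conv}\{\mathbf z^\ell:\ell\in V_J\}+[-\varepsilon,\varepsilon]^D.$$
Describe $P$ by finitely many inequalities $\varphi(\mathbf z)\ge0$, with each $\varphi$ affine and nonconstant. We call these functions the *guards*.

We identify an affine function $b_0+\mathbf b\cdot\mathbf z$ with the example $((b_0,\mathbf b),+1)$ in dimension $D+1$. For $w_0>0$, the vector $\mathbf w=w_0(1,\mathbf z)$ errs on this example exactly when the function is nonpositive at $\mathbf z$.

Give mass $n$ to each guard, and mass $2^{a_j}/k_j$ to each $f_{c,v}$ of level $j$. The examples of one node of level $j$ thus have total mass $2^{a_j}$. Let $\Lambda$ be the sum of all masses. The source $\mathcal S$ is obtained by dividing the masses by $\Lambda$.

### 4.2. Risk of a Single Linear Classifier

**Lemma 3.** *Every linear classifier errs on examples of total mass at least $n/2$.*

*Proof.* Suppose that $\mathbf w$ errs on a mass less than $n/2$. Then it is correct on every guard.

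**(i) Reduction to the polytope.** We first check that $w_0>0$. If not, take $\mathbf z'\in P$. The vector $\mathbf w-w_0(1,\mathbf z')$ has the form $(0,\mathbf q)$ and is also correct on every guard. Then $\mathbf q\ne\mathbf 0$, and $\mathbf z'+t\mathbf q\in P$ for all $t>0$. This is impossible because $P$ is bounded.

Hence $\mathbf w=w_0(1,\mathbf z)$ with $\mathbf z\in P$. So $\mathbf z$ is within $\varepsilon$, in each coordinate, of a convex combination $\sum_\ell p_\ell\mathbf z^\ell$. Let $p(v)$ be the sum of the $p_\ell$ over the leaves below $v$. This defines a probability distribution on each level. By (6), for a cell $c$ of level $j$,
$$f_{c,v}(\mathbf z)\ \le\ 2\theta-p(v)+2L_j^2\,p(c\setminus\{v\}). \tag{7}$$

**(ii) Induction on the levels.** Let $\eta_0=2n\theta$ and $\eta_j=2^{13a_j}\eta_{j-1}$. We construct sets $A_j\subseteq V_j$ such that
$$p(V_j\setminus A_j)\le\eta_j\qquad\text{and}\qquad|A_j|\le g_j,$$
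the second inequality being strict for $j\ge1$. We start with $A_0=V_0$.

Given $A_{j-1}$, let $B$ be the set of its children. Then $|B|\le r_jg_j$ and $p(V_j\setminus B)\le\eta_{j-1}$. Put $\mu=\eta_{j-1}/g_j$, which is at least $2\theta$, and define
$$A_j=\{v\in B:\ p(v)\ge9L_j^2\mu\}.$$

Consider the pairs $(c,v)$ with $v\in B$ and $c$ a cell containing $v$. Call such a pair *spoiled* in either of two cases.

- The cell $c$ contains another element of $B$. By Lemma 2, there are at most $k_jg_j/4$ such pairs.
- The cell $c$ contains no other element of $B$, but $p(c\setminus\{v\})>4\mu$. Within one partition, these sets $c\setminus\{v\}$ are disjoint subsets of $V_j\setminus B$. So there are at most $g_j/4$ such pairs per partition.

If $v\in A_j$ and $(c,v)$ is not spoiled, then (7) gives
$$f_{c,v}(\mathbf z)\le\mu-9L_j^2\mu+8L_j^2\mu<0.$$
If we had $|A_j|\ge g_j$, there would be at least $k_jg_j/2$ such errors. Their total mass would be at least $2^{a_j}g_j/2=n/2$, contrary to our assumption. Therefore $|A_j|<g_j$. Furthermore,
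$$p(V_j\setminus A_j)\le\eta_{j-1}+r_jg_j\cdot9L_j^2\mu\le10L_j^3\,\eta_{j-1}\le\eta_j,$$
which completes the induction.

**(iii) The last level.** Since $g_J=1$, the set $A_J$ is empty. By (5),
$$1=p(V_J)\le\eta_J\le2n\theta\cdot2^{234a}=\tfrac12,$$
a contradiction. ∎

### 4.3. Posteriors and Target Domains

*Proof of Theorem 5.* It suffices to work in dimension $D+1=O(n)$. For a larger $d$, pad the examples with zeros and the posteriors with independent standard normal coordinates.

**(i) The posteriors.** Split the forest into two halves, indexed by $\sigma=1,2$, of $n/2$ trees each. Let $M=2n^6\sqrt{D+1}$, which bounds $\|(1,\mathbf z)\|$ on $P$. To draw from $\rho_\sigma$, choose a uniform leaf $\ell$ of half $\sigma$, and then a uniform $\mathbf z$ in $\mathbf z^\ell+(-\varepsilon,\varepsilon)^D$. Independently choose a uniform $w_0$ in $[\frac1{2M},\frac1M]$, and return $w_0(1,\mathbf z)$.

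This posterior is supported in the unit ball, and its density is at most $2M(M/\varepsilon)^D$. Since $M$ and $1/\varepsilon$ are polynomial in $n$,
$$\mathrm{KL}(\rho_\sigma\|\pi_{\mathbf 0})\le\ln(2M)+D\ln\tfrac M\varepsilon+\tfrac{D+1}2\ln(2\pi)+\tfrac12=O(n\ln n).$$

**(ii) Their errors.** The point $\mathbf z$ lies in the interior of $P$, so no voter errs on a guard. By (6), a voter errs on $f_{c,v}$ exactly when its leaf lies below $v$. Thus $W_{\rho_\sigma}=2/N_j$ on the examples of level $j$ in half $\sigma$, and $W_{\rho_\sigma}=0$ on all other examples. It follows that
$$\Lambda\,\mathrm e_{\mathcal S}(\rho_\sigma)=\sum_{j\ge1}\frac{N_j}2\,2^{a_j}\frac4{N_j^2}=\frac2n\sum_{j\ge1}2^{-a_j}\le\frac2n,\qquad
\Lambda\,\mathrm R_{\mathcal S}(G_{\rho_\sigma})=\sum_{j\ge1}2^{a_j}\le2n. \tag{8}$$
Lemma 3 states that $\Lambda\,\mathrm R^*_{\mathcal S}\ge n/2$, which proves (a).

**(iii) The targets.** Let $E_\sigma$ be the set of source examples on which $W_{\rho_\sigma}=0$. The sets $E_1$ and $E_2$ cover the support of $\mathcal S$, and each has probability at least $1/2$. On any target supported in $E_\sigma$, the disagreement of $\rho_\sigma$ vanishes, so that $U_{\mathcal S,\mathcal T}(\rho_\sigma)\le2\beta/(n\Lambda)$.

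Fix $\mathbf w$. By Lemma 3, there is a $\sigma$ such that $h_{\mathbf w}$ errs on a mass at least $n/4$ in $E_\sigma$.

For (b), let $\mathcal T_\sigma$ be $\mathcal S$ conditioned on $E_\sigma$. Then $\beta=1/\mathcal S(E_\sigma)\le2$, and $\mathrm R_{\mathcal T_\sigma}(h_{\mathbf w})\ge\beta n/(4\Lambda)$.

For (c), let $\mathcal T$ be $\mathcal S$ conditioned on the errors of $h_{\mathbf w}$ in $E_\sigma$. Then $\mathrm R_{\mathcal T}(h_{\mathbf w})=1$ and $\beta\le4\Lambda/n$. ∎

Using only positive labels is a matter of convenience. Splitting each example evenly between $(\mathbf x,+1)$ and $(-\mathbf x,-1)$ balances the classes and changes none of the risks.

## 5. Comparison of the Families of Posteriors

### 5.1. The Gain of Each Family

**Theorem 6.** *Let $d\ge2$, $K\ge1$ and $\kappa\ge0$. In dimension $d$, the gain is*

1. *exactly $2$ for Gaussian posteriors;*
2. *$\Theta(\min(K,d^2))$ for mixtures of at most $K$ Gaussians;*
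3. *$\Theta(\min(d,d_\kappa)^2)$ for posteriors with $\mathrm{KL}(\rho\|\pi_{\mathbf 0})\le\kappa$;*
4. *$\Theta(d^2)$ for all posteriors.*

*The first two statements also hold if all covariances are required to be the identity.*

*Proof.* The upper bounds are Theorems 2, 3 and 4. For the lower bounds, let $\mathbf x_1,\mathbf x_2$ be orthonormal vectors, and label all examples $+1$.

Every family in the statement contains $\pi_{\mathbf 0}$. If $\mathcal S=\mathcal T$ is uniform on $\pm\mathbf x_1$, then $\beta\,\mathrm R^*_{\mathcal S}=U_{\mathcal S,\mathcal T}(\pi_{\mathbf 0})=\frac12$. So every gain is at least $1$, which settles the cases where $d$ or $\kappa$ is too small for Theorem 5 to apply.

*Statement 1.* Let $\mathcal S$ give probabilities $\frac14,\frac14,\frac12$ to $\mathbf x_1,-\mathbf x_1,\mathbf x_2$, and let $\mathcal T$ be concentrated on $\mathbf x_2$. Then $\beta\,\mathrm R^*_{\mathcal S}=\frac12$, whereas $U_{\mathcal S,\mathcal T}(\mathcal N(t\mathbf x_2,\mathbf I))\to\frac14$ as $t\to\infty$.

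*Statements 3 and 4.* By Theorem 5(a) and (b), the triple $(\mathcal S,\mathcal T_1,\rho_1)$ gives a gain of at least $n^2/4$. For statement 4, take the largest power of two with $C_0n\le d$. For statement 3, require in addition that $C_0n\ln n\le\kappa$, so that $n=\Theta(\min(d,d_\kappa))$.

*Statement 2.* Take $n$ as for statement 4, and draw $\mathbf w_1,\dots,\mathbf w_K$ independently from $\rho_1$. Let $\overline W$ be the proportion of them that err on an example. The expectation of $\overline W^2$ is at most $W_{\rho_1}^2+W_{\rho_1}/K$. By (8), some draw satisfies
$$\Lambda\,\mathbf E_{\mathcal S}\overline W^2\le\frac2n+\frac{2n}K,$$
makes no error on $E_1$, and has no zero margin on the support of $\mathcal S$.

As $t\to\infty$, the error proportions of the mixture $\frac1K\sum_k\mathcal N(t\mathbf w_k,\mathbf I)$ converge to $\overline W$ on this support. With the target $\mathcal T_1$, the gain is therefore at least
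$$\frac{n/2}{2/n+2n/K}\ \ge\ \tfrac18\min(K,n^2).\qquad∎$$

### 5.2. Consequences for DALC

DALC uses the posteriors $\rho_{\mathbf w}=\mathcal N(\mathbf w,\mathbf I)$. On the domains $(\mathcal S,\mathcal T_1)$ of Theorem 5, Theorem 3 gives
$$U_{\mathcal S,\mathcal T_1}(\rho_{\mathbf w})\ \ge\ \tfrac{n^2}8\,U_{\mathcal S,\mathcal T_1}(\rho_1)\qquad\text{for every }\mathbf w.$$
Learning the covariance would not help. A mixture can close this gap up to a constant factor, and the number of components it needs is of order $d^2$.

Theorem 3 also applies to the empirical distribution of a source sample $S$ of size $m_s$. Fix $b>0$ and a confidence parameter $\delta$, and let $b'=\beta b/(1-e^{-b})$. Then
$$b'\Big[\widehat{\mathrm R}_S(G_{\rho_{2\mathbf w}})+\frac{2\|\mathbf w\|^2+\ln\frac1\delta}{m_s\,b}\Big]\ \le\ 2b'\Big[\widehat{\mathrm e}_S(\rho_{\mathbf w})+\frac{\|\mathbf w\|^2+\ln\frac2\delta}{m_s\,b}\Big].$$
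The right-hand side is the source part of the bound minimized by DALC [1, Corollary 5], whose other terms are nonnegative. The left-hand side is $\beta$ times Catoni's bound [14] at $\rho_{2\mathbf w}$, which is the bound minimized by the non-adaptive algorithm PBGD3 [15].

Hence, on every sample, the Gibbs classifier that minimizes this non-adaptive bound has a target guarantee at least as good as that of DALC's linear classifier. This compares guarantees only, and is compatible with the better test errors reported for DALC in [1].

### 5.3. Connection with Other Results

*On linear classifiers chosen without target data.* Unlabeled target data can be necessary when the learner must output a member of a given class [16]. Our results measure this effect against Theorem 1. By Theorem 2, a minimizer of the source risk has target risk at most $(d+2)^2\inf_\rho U_{\mathcal S,\mathcal T}(\rho)$ on every target. By Theorem 5(b), no linear classifier chosen from the source alone improves on the order $d^2$. This holds even with two candidate targets, covariate shift, and $\beta\le2$.

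*On the depth in Theorem 4.* By (1) and Theorem 5(a), any $\tau$-deep vector for $\rho_1$ has $\tau\le2/n$, while $\mathrm{KL}(\rho_1\|\pi_{\mathbf 0})=O(n\ln n)$. The order $\ln\kappa/\kappa$ is therefore optimal.

*On Radon points.* The Radon point of $d+2$ independent draws from $\rho$ falls in a halfspace $H$ with probability $O(d^2)\,\rho(H)^2$ [10, 11]. Suppose that any random point satisfies this inequality for $\rho=\rho_1$ and all closed halfspaces, with a coefficient $\gamma$. Averaging over $\mathcal S$ gives $\mathrm R^*_{\mathcal S}\le\gamma\,\mathrm e_{\mathcal S}(\rho_1)$, and so $\gamma=\Omega(d^2)$. The coefficient obtained from Radon points is thus optimal up to a constant among all aggregation rules, including those that know $\rho$ exactly.

## 6. Conclusion and Future Work

We have determined how much a posterior over linear classifiers can improve the domain adaptation bound of [1] over a single classifier. The gain is quadratic in the smaller of the dimension and $\kappa/\ln\kappa$, and Gaussian posteriors obtain only a factor of two of it.

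Our lower bound is a worst-case construction. Its constants are large, and we do not control the number of guards. It would be interesting to know whether a source with polynomially many examples can give the same gain.

Another direction is algorithmic. For a Gaussian mixture, both the disagreement and the joint error have closed forms, and the KL-divergence can be bounded by convexity. DALC therefore extends to mixtures, and it remains to be seen how much of their gain appears on real data.

## Appendix A. Some Tools

Both lemmas are standard.

**Lemma 4.** *If $\mathrm{KL}(\rho\|\pi_{\mathbf 0})<\infty$, then $\Sigma=\mathbf E_\rho\,\mathbf w\mathbf w^\top$ is finite and positive definite, and $\pi'=\mathcal N(\mathbf 0,\Sigma)$ satisfies $\mathrm{KL}(\rho\|\pi')\le\mathrm{KL}(\rho\|\pi_{\mathbf 0})$.*

*Proof.* The change of measure inequality gives
$$\tfrac14\,\mathbf E_\rho\|\mathbf w\|^2\le\mathrm{KL}(\rho\|\pi_{\mathbf 0})+\ln\mathbf E_{\pi_{\mathbf 0}}e^{\|\mathbf w\|^2/4}<\infty.$$
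The matrix $\Sigma$ is positive definite because $\rho$ has a density. The function $\ln(\pi'/\pi_{\mathbf 0})$ is a constant plus a quadratic form, so it has the same mean under $\rho$ and $\pi'$. Thus $\mathrm{KL}(\rho\|\pi_{\mathbf 0})=\mathrm{KL}(\rho\|\pi')+\mathrm{KL}(\pi'\|\pi_{\mathbf 0})$. ∎

**Lemma 5.** *For any distributions $\rho,\pi'$ and any event $E$, we have $\rho(E)\ln\frac1{\pi'(E)}\le\mathrm{KL}(\rho\|\pi')+\ln2$.*

*Proof.* Apply the data processing inequality to the indicator of $E$, and bound the binary entropy by $\ln2$. ∎

## Appendix B. Proof of Lemma 2

*Proof.* It suffices to consider sets $B$ of size exactly $rg$. For each of the $k$ partitions, assign every element of $V$ independently to one of $60r^2g$ cells, uniformly at random.

Fix $B$, and reveal its $krg$ assignments one at a time. Call an assignment a *repeat* if its cell already holds an element of $B$. Given the past, each assignment is a repeat with probability at most $1/(60r)$. The number $X$ of repeats is thus stochastically dominated by a binomial variable of mean $kg/60$. By the Chernoff bound,
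$$\Pr(X\ge kg/8)\le(8e/60)^{kg/8}\le e^{-kg/8}.$$

There are at most $\binom{gL}{rg}\le(eL)^{rg}\le e^{kg/9}$ sets $B$. By the union bound, some choice of partitions has $X<kg/8$ for all of them. A cell holding $s\ge2$ elements of $B$ accounts for $s-1\ge s/2$ repeats. Hence the number of pairs counted in the lemma is at most $2X\le kg/4$.

Finally, cut each cell into the smallest possible number of pieces of size at most $L$. This creates no new collision, and adds at most $|V|/L=g$ cells to each partition. ∎

## References

[1] P. Germain, A. Habrard, F. Laviolette, E. Morvant. PAC-Bayes and domain adaptation. *Neurocomputing*, 2020. arXiv:1707.05712.

[2] P. Germain, A. Habrard, F. Laviolette, E. Morvant. A new PAC-Bayesian perspective on domain adaptation. *ICML*, 2016.

[3] A. Lacasse, F. Laviolette, M. Marchand, P. Germain, N. Usunier. PAC-Bayes bounds for the risk of the majority vote and the variance of the Gibbs classifier. *NIPS*, 2006.

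[4] A. Masegosa, S. Lorenzen, C. Igel, Y. Seldin. Second order PAC-Bayesian bounds for the weighted majority vote. *NeurIPS*, 2020.

[5] J. Langford, J. Shawe-Taylor. PAC-Bayes & margins. *NIPS*, 2002.

[6] J. Bernstein, A. Farhang, Y. Yue. Kernel interpolation as a Bayes point machine. arXiv:2110.04274, 2021.

[7] B. Leblanc, P. Germain. A framework for PAC-Bayes derandomization: Applications to majority votes. arXiv:2510.25569, 2025.

[8] R. Rado. A theorem on general measure. *Journal of the London Mathematical Society*, 1946.

[9] O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.

[10] K. Clarkson, D. Eppstein, G. Miller, C. Sturtivant, S.-H. Teng. Approximating center points with iterative Radon points. *International Journal of Computational Geometry & Applications*, 1996.

[11] M. Kamp, M. Boley, O. Missura, T. Gärtner. Effective parallelisation for machine learning. *NIPS*, 2017.

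[12] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 1978.

[13] M. Goodrich, M. Mitzenmacher. Invertible Bloom lookup tables. *Allerton Conference*, 2011.

[14] O. Catoni. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. Institute of Mathematical Statistics, 2007.

[15] P. Germain, A. Lacasse, F. Laviolette, M. Marchand. PAC-Bayesian learning of linear classifiers. *ICML*, 2009.

[16] S. Ben-David, R. Urner. Domain adaptation: Can quantity compensate for quality? *Annals of Mathematics and Artificial Intelligence*, 2014.
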